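# Global Optimality Beyond Three Layers: Convex Programs of Optimal Size for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex reformulations explain how regularized ReLU networks can be trained to global optimality. For parallel networks with weight decay, finding such a reformulation beyond three layers was left open by Ergen & Pilanci (2021). We give an exact finite convex program at every depth. It is a group lasso with $O(n^q)$ groups, where $n$ is the sample size and $q$ is the number of hidden weights minus the number of neurons in one sub-network, with the data rank as input dimension. For squared loss we solve it in time $n^{q+O(1)}$, whereas earlier exponents grow exponentially with depth. We then prove that $\Omega(n^q)$ groups are necessary whenever the rank and the widths are at least four. For wide networks with at least four layers, even arbitrary semidefinite formulations need size $n^{\Omega(q)}$. Finally, we show that from four layers on, the size of exact semidefinite formulations cannot be bounded in terms of the sample size and the architecture.

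## 1 Introduction

Training a ReLU network is a non-convex problem, but with weight decay and enough parallel branches it has a convex description. For two layers this description is a finite group lasso (Pilanci & Ergen, 2020). Ergen & Pilanci (2021) proposed a program of the same kind for three-layer sub-networks. In this paper we treat every depth and determine how large such a program has to be.

### 1.1 Related Work

Infinite-dimensional convex models of neural networks are studied by Rosset et al. (2007) and Bach (2017). Sahiner et al. (2021) obtain finite programs for two-layer vector-output networks by attaching a convex-hull norm to each activation pattern, an idea that we also use. For deeper networks, Zeger et al. (2024) give lasso formulations on one-dimensional data, and Mishkin (2025) studies tensor reformulations.

Myrisiotis (2027) decides unregularized training of one constant-size network in polynomial time. The masked polynomials and neuron normalization of Section 2.1 appear there. That result does not cover our problem, in which the number of sub-networks grows with $n$.

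Our lower bounds use theorems of Lee et al. (2015) and Scheiderer (2018) on semidefinite lifts. They also borrow two geometric ideas. One is to build a layer from perturbations of a single hyperplane (Grigsby et al., 2023). The other is to encode polynomial equations in two outputs that share a hidden layer (Bertschinger et al., 2023).

### 1.2 Our Contributions

- We derive an exact convex program with $O(n^q)$ groups for every depth and every nonnegative convex loss (Theorem 1).
- We give a training algorithm whose exponent is $q$ plus an absolute constant (Theorem 2).
- We prove that the optimal number of groups is $\Theta(n^q)$ (Theorem 3), and extend the lower bound to semidefinite formulations up to a constant factor in the exponent (Theorem 4).
- We show that exact second-order cone programs of bounded size, which exist for three layers, do not exist in general for four (Theorem 5).

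### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. A neuron is *active* when its preactivation is positive. A *path* is an input coordinate followed by one neuron from each ReLU layer, and its weight is the product of the weights along it. Constants may depend on the depth, widths and data rank unless they are called absolute. They never depend on $n$ or on the entries of the data.

### 1.4 Overview of Our Results

Let $X\in\mathbb R^{n\times d}$ have rank $r\ge1$. Fix a depth $L\ge3$ and widths $m_1,\dots,m_{L-2}$, with $m_{L-1}=1$. For hidden weights $\theta=(W_1,\dots,W_{L-1})$, put
$$g_\theta(X)=\big(\cdots((XW_1)_+W_2)_+\cdots W_{L-1}\big)_+ .$$
The training problem of Ergen & Pilanci (2021) is
$$P^*=\min\ \mathcal L\Big(\sum_{k=1}^K g_{\theta_k}(X)w_{Lk},\,y\Big)+\frac\beta2\sum_{k=1}^K\big(\|W_{(L-1)k}\|_F^2+w_{Lk}^2\big), \tag{1}$$
subject to $\|W_{lk}\|_F\le1$ for $l\le L-2$. We assume that $\beta>0$, that $K\ge n$, and that $\mathcal L(\cdot,y)$ is finite, nonnegative and convex. Squared loss means $\frac12\|z-y\|_2^2$.

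Projecting the columns of $W_1$ onto the row space of $X$ lets us take $d=r$. With $m_0=r$, our exponent is
$$q=\sum_{l=1}^{L-1}(m_{l-1}-1)\,m_l .$$

Let $\Theta=\{\theta:\|W_l\|_F\le1\ \forall l\}$, and define
$$\mathcal A=\{g_\theta(X):\theta\in\Theta\},\qquad \mathcal K=\operatorname{conv}(\mathcal A\cup-\mathcal A).$$
Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$, taken to be infinite outside the span of $\mathcal K$. The following reduction is standard. Proofs not given in the main text are in the supplementary material.

**Lemma 1.** *We have $P^*=\min_z\mathcal L(z,y)+\beta\|z\|_{\mathcal K}$.*

All our results concern how concisely $\mathcal K$ can be described.

### 1.5 Prior Work (Ergen & Pilanci, 2021; 2023; Wang et al., 2023)

Ergen & Pilanci (2021) state a convex program for $L=3$. For larger $L$ and common width $m$, they state a running time whose exponent in $n$ is $3r(1+m+\dots+m^{L-2})$, and they leave the program open. Ergen & Pilanci (2023) state the same exponent for path regularization. In this case
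$$q=rm-1+(L-3)m(m-1).$$
For example, when $L=6$ and $r=m=4$, the earlier exponent is $4092$ and $q=51$. Wang et al. (2023) prove strong duality for parallel networks at every depth, with a dual that has infinitely many constraints.

**Remark 1.** Theorem 1 of Ergen & Pilanci (2021) needs a correction, and we do not rely on it. As printed, it imposes the second-layer sign constraint on each first-layer neuron separately. Each term $D_2D_1Xw$ then equals $(Xw)_+$ or $0$, so the program produces only two-layer predictions.

To see that this changes the optimum, take the samples $\pm e_1,\pm e_2,\pm(e_1+e_2)$, with label $1$ at $e_1$ and $0$ elsewhere. The odd part of a two-layer network is linear. Its predictions are therefore orthogonal to a fixed vector in $\{\pm1\}^6$, and its squared loss is at least $1/12$. However, $((x_1)_+-(x_2)_+)_+$ fits the labels at cost $2\beta$. The optimal values differ when $\beta<1/24$.

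## 2 Architectures with $L$-layer ReLU Sub-networks

The *activation pattern* of $\theta$ assigns to each neuron $\nu$ the diagonal $0/1$ matrix $D_\nu$ marking the samples on which $\nu$ is active. Index the patterns that occur by $i\in[P]$. Let $\Theta_i$ be the closure of the set of $\theta\in\Theta$ with pattern $i$, and form
$$\tilde X_i=\big[\,D_{\nu_{L-1}}\cdots D_{\nu_1}X\,\big]_{\nu_1,\dots,\nu_{L-1}},$$
where $\nu_l$ ranges over layer $l$ and the blocks are placed side by side. If $\pi(\theta)$ is the vector of path weights, then
$$g_\theta(X)=\tilde X_i\,\pi(\theta)\qquad(\theta\in\Theta_i). \tag{2}$$
Let $\|\cdot\|_{(i)}$ be the norm with unit ball $\mathcal B_i=\operatorname{conv}\{\pm\pi(\theta):\theta\in\Theta_i\}$, again infinite outside its span.

**Theorem 1.** *For every depth, problem (1) is equivalent to the convex program*
$$\min_{w_1,\dots,w_P}\ \mathcal L\Big(\sum_{i=1}^P\tilde X_iw_i,\,y\Big)+\beta\sum_{i=1}^P\|w_i\|_{(i)}, \tag{3}$$
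*which has $P=O(n^q)$ groups of dimension $r\,m_1\cdots m_{L-2}$. The optimal values agree, and every optimal solution of (3) yields an optimal network with at most $n$ nonzero sub-networks.*

**Difference between three layers and greater depth:** For $L=3$, the weights can be absorbed into the first layer, and Euclidean norms with linear constraints suffice. The coupled constraints below are those used by Ergen & Pilanci (2023) for path regularization.

**Proposition 1.** *Let $L=3$, and let $i$ range over the $O(n^{rm_1-1})$ pairs of a pattern $(D_{1ij},D_{2i})$ and signs $s_{ij}\in\{\pm1\}$, $j\in[m_1]$. Then*
$$P^*=\min\ \mathcal L\Big(\sum_{i,j}s_{ij}D_{2i}D_{1ij}X(u_{ij}-u'_{ij}),y\Big)+\beta\sum_{i,j}\big(\|u_{ij}\|_2+\|u'_{ij}\|_2\big),$$
*where both $u$ and $u'$ satisfy*
$$(2D_{1ij}-I)Xu_{ij}\ge0,\qquad (2D_{2i}-I)\sum_js_{ij}D_{1ij}Xu_{ij}\ge0 .$$

At greater depth, several neurons share the same hidden inputs, so the path weights obey nonlinear relations. All of this nonlinearity can be placed in one data-independent cone. Let $\mathcal Q_s$ be the cone of finite sums of tensors $z^{\otimes4}$ with $z\in\mathbb R^s$.

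**Proposition 2.** *There are a constant $s$ and $O(n^{2q})$ linear maps $A_i$ and tensors $G_i$, depending only on $X$ and the architecture, such that*
$$P^*=\min\Big\{\mathcal L\Big(\sum_iA_iZ_i,y\Big)+\beta\sum_i(Z_i)_{1111}\ :\ Z_i\in\mathcal Q_s,\ \langle G_i,Z_i\rangle=0\Big\}.$$

### 2.1 Multilayer Hyperplane Arrangements

We count the patterns of all layers at once. Fix a sample, a neuron, and a replacement of every ReLU by either the identity or zero. The resulting preactivation is a polynomial in $\theta$ of degree less than $L$. Let $\mathcal F$ be the family of these $O(n)$ polynomials. By induction over the layers, their signs determine the activation pattern.

Multiplying the incoming weights of a neuron by $\lambda>0$ and dividing its outgoing weights by $\lambda$ preserves every sign in $\mathcal F$. Proceeding layer by layer, we can arrange that each incoming weight vector is zero or has an entry equal to $\pm1$. Hence every sign vector occurs on one of $O(1)$ affine subspaces of dimension at most $q$, which we call *charts*.

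A family of $O(n)$ bounded-degree polynomials in $q$ variables has $O(n^q)$ sign vectors. For rational input, they can be listed with $O(n^{q+1})$ operations on integers of polynomial length (Basu et al., 2006, Chapters 7 and 13). Therefore $P=O(n^q)$.

### 2.2 Training Complexity

**Theorem 2.** *Consider squared loss and rational $X,y,\beta$ of total bit length $b$. A feasible rational network with objective at most $P^*+\epsilon$ can be computed deterministically in time*
$$O(n^q)\cdot\operatorname{poly}(b,\log(1/\epsilon)).$$
*The degree of the polynomial is an absolute constant.*

## 3 Lower Bounds

A *formulation* is a convex set $\mathcal E\subset\mathbb R^n\times\mathbb R$ that may depend arbitrarily on $X$, but not on $y$ or $\beta$. For squared loss, it is *$\epsilon$-accurate* if
$$P^*\le\inf_{(z,t)\in\mathcal E}\Big(\tfrac12\|z-y\|_2^2+\beta t\Big)\le(1+\epsilon)P^*\qquad\text{for all }y,\beta,$$
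and *exact* if this holds with $\epsilon=0$. We consider two classes.

- A *group formulation* consists of the pairs $(\sum_iA_iw_i,t)$ with $t\ge\sum_i\|w_i\|$. Each group $w_i$ has its own norm and lies in its own convex cone. This includes (3), Proposition 1, the three-layer programs discussed in Section 1.5, and every lasso.
- A *semidefinite formulation of size $R$* is an affine image of a set defined by linear equations and one $R\times R$ linear matrix inequality. This includes linear and second-order cone formulations with arbitrary coupling between variables. We use "size" in the same sense for other convex sets.

**Theorem 3.** *Suppose that $r,m_1,\dots,m_{L-2}\ge4$, and fix $s$. For all large $n$ there is a rank-$r$ matrix $X$ for which every $\frac1{6q}$-accurate group formulation with groups of dimension at most $s$ has $\Omega(n^q)$ groups.*

Thus the exponent in Theorem 1 cannot be lowered at all. For three layers, the optimal number of groups is $\Theta(n^{rm_1-1})$.

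**Theorem 4.** *There are absolute constants $c,m^*>0$ with the following property. Let $L\ge4$, let $m_1=\dots=m_{L-2}=m\ge m^*$, and let $5\le r\le m$. There is a constant $\epsilon>0$ such that, for all large $n$ and some rank-$r$ matrix $X$, every $\epsilon$-accurate semidefinite formulation has size at least $n^{cq}$.*

This is tight up to $c$. Replacing each $\mathcal B_i$ by the symmetric convex hull of a net in its own norm gives a linear formulation of size $O(n^q)$ at any fixed accuracy. Exact formulations behave differently.

**Theorem 5.** *Let $L\ge4$, let $d=57$, and let the widths be $(29,2,1,\dots,1)$. There is a fixed $n$ such that, for every $R$, some $X\in\mathbb R^{n\times d}$ has no exact semidefinite formulation of size at most $R$.*

In particular, Proposition 1 has no four-layer analogue. Nor can the fourth powers in Proposition 2 be replaced by second powers, which generate the semidefinite cone.

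## 4 Concluding Remarks

Parallel ReLU networks of every fixed depth and width have exact convex programs of polynomial size on data of fixed rank. The exponent is the number of hidden weights modulo neuron rescaling, and it is optimal for group formulations. The step from three to four layers also changes which cones are needed.

**Limitations:**

- The constants grow quickly with the architecture, and Theorem 2 uses the ellipsoid method. We make no claim of practical efficiency.
- We keep the norm constraints of (1) on the first $L-2$ layers.
- The lower bounds concern worst-case data and label-independent formulations. They are not running-time lower bounds.
- Theorem 5 excludes a uniform size bound. It does not exhibit a single dataset with no semidefinite formulation.

## A Supplementary Material

### A.1 Proofs of Lemma 1, Theorem 1 and Proposition 1

A sub-network outputs $ca$ with $a\in\mathcal A$ and $|c|=\|W_{L-1}\|_F|w_L|$. Its penalty is at least $\beta|c|$, and balancing the last two layers realizes any $ca$ with penalty at most $\beta|c|$.

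Every $z$ of finite norm can be written as $\sum_kc_ka_k$ with $\sum_k|c_k|=\|z\|_{\mathcal K}$. If the $a_k$ are linearly dependent, move the coefficients along a dependence, without increasing $\sum_k|c_k|$, until one vanishes. Hence $n$ terms suffice, which proves Lemma 1.

By (2), $\mathcal K=\operatorname{conv}\bigcup_i\tilde X_i\mathcal B_i$. Therefore
$$\|z\|_{\mathcal K}=\min\Big\{\sum_i\|w_i\|_{(i)}:\sum_i\tilde X_iw_i=z\Big\},$$
and (3) has value $P^*$. To recover a network, write each optimal $w_i$ as $\sum_kc_k\pi(\theta_k)$ with $\theta_k\in\Theta_i$ and $\sum_k|c_k|=\|w_i\|_{(i)}$. Then reduce and balance as above. Section 2.1 bounds $P$, which completes Theorem 1.

For $L=3$, the set $\mathcal A$ consists of the vectors $(\sum_js_j(Xu_j)_+)_+$ with $\sum_j\|u_j\|_2\le1$. One inclusion follows from Cauchy–Schwarz with $u_j=|w_{2j}|w_{1j}$. For the other, take $w_{1j}=u_j/\|u_j\|_2^{1/2}$ and $w_{2j}=s_j\|u_j\|_2^{1/2}$, using zero weights if $u_j=0$. The constraints in Proposition 1 say exactly that the masks act as the ReLUs. Lemma 1 then gives the proposition. ∎

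### A.2 Proof of Proposition 2

Given $O(n)$ bounded-degree polynomials, $\mathbb R^q$ can be partitioned into $O(n^{2q})$ cells on which all of them have constant sign, each cell being described by boundedly many polynomials of bounded degree (Chazelle et al., 1991). Apply this to $\mathcal F$ on every chart.

For one cell, consider the pairs $(\theta,\pi(\theta))$ in which $\theta\in\Theta$ is a neuron rescaling of a point of the cell. They share one matrix $\tilde X$. By quantifier elimination, they form a union of $O(1)$ sets, each defined by boundedly many equations and strict inequalities of bounded degree.

Replace $p>0$ by $p\zeta^2=1$ and introduce variables for monomials. Each set becomes a projection of the common zeros of $O(1)$ quadratics in $s-1$ variables, for a constant $s$. Homogenize the quadratics with a variable $z_1$, and let $G$ represent the sum of their squares.

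A tensor $Z=\sum z^{\otimes4}$ satisfies $\langle G,Z\rangle=0$ exactly when every summand solves the homogenized equations. A summand with $z_1\ne0$ encodes some $\theta$. It contributes $z_1^4$ to $Z_{1111}$ and $z_1^4\pi(\theta)$ to the entries $Z_{111j}$ indexed by paths. A summand with $z_1=0$ contributes to neither.

Use two blocks per set, and let $A_i$ multiply these entries by $\pm\tilde X$. The attainable pairs of prediction and penalty are then exactly $(\sum c_ka_k,\beta\sum|c_k|)$ with $a_k\in\mathcal A$. Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 2

To keep the input rational, express $W_1$ in a rational orthogonal basis of the row space whose vectors have lengths in $[1,2]$. This replaces the first ball in $\Theta$ by a well-conditioned ellipsoid.

**Linear optimization over $\mathcal A$.** Fix a rational $v$. For each sign vector $\varsigma$ of $\mathcal F$, let $V_\varsigma\subset\Theta$ be the common zero set of the polynomials to which $\varsigma$ assigns zero. A linear basis of these polynomials has constant size. Let $F_\varsigma(\theta)=v^T\tilde X_\varsigma\pi(\theta)$, using the pattern determined by $\varsigma$.

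Call $\theta$ a *candidate* if it locally maximizes $(F_\varsigma(\theta),\theta)$ on $V_\varsigma$ in lexicographic order. Each candidate is the unique maximizer within some rational ball, so the candidates form a countable set. This set is semialgebraic and hence finite. It is defined by a first-order formula of constant size. Quantifier elimination and root isolation therefore approximate its $O(1)$ points in polynomial time of absolute degree (Basu et al., 2006).

Let $\theta^*$ lexicographically maximize $(v^Tg_\theta(X),\theta)$ on $\Theta$, and let $\varsigma$ be its sign vector. Nearby points of $V_\varsigma$ have the same sign vector, so $\theta^*$ is a candidate.

Round all candidates for $v$ and $-v$ to rational points of $\Theta$, and evaluate the true network at each. The objective has a Lipschitz constant of polynomial bit length. We thus maximize $|v^Ta|$ over $\mathcal A$ to within $\delta$, in time $O(n^q)$ times a polynomial in the bit lengths and $\log(1/\delta)$.

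**Solving the program.** Put $D(v)=v^Ty-\frac12\|v\|_2^2$. For $\mathcal A'\subset\mathcal A$, define
$$E(\mathcal A')=\{(v,t):-1\le t\le D(v),\ |v^Ta|\le\beta\ \ \forall a\in\mathcal A'\}.$$
All these bodies lie in a ball of radius $2^{\operatorname{poly}(b)}$ and contain a ball of radius $2^{-\operatorname{poly}(b)}$ about $(0,-\frac12)$. For such bodies, the ellipsoid method finds $\max t$ to within $\epsilon/4$ using polynomially many weak separation queries (Grötschel et al., 1988, Corollary 4.2.7).

Run it on $E(\mathcal A)$, separating the constraints on $t$ directly. If they hold, call the procedure above. If it returns $a$ with $|v^Ta|>\beta$, use that constraint and record $a$. Otherwise concavity and $D(0)=0$ give $\frac{\beta}{\beta+\delta}(v,t)\in E(\mathcal A)$, and we report near-membership.

Let $\mathcal A'$ be the recorded set. Every answer is also valid for $E(\mathcal A')$, so the maxima over the two bodies differ by at most $\epsilon/2$. The maximum over $E(\mathcal A)$ is at most $P^*$ by weak duality. The maximum over $E(\mathcal A')$ equals the value of the lasso with dictionary $\mathcal A'$.

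Solve this polynomial-size lasso exactly (Kozlov et al., 1979). Reduce its support as in Section A.1, and balance the last two layers to rational precision at an extra cost of at most $\epsilon/2$. ∎

### A.4 Tools for the lower bounds

**Lemma 2.** *If $\mathcal E$ is $\epsilon$-accurate with $0<\epsilon<1$, then $\mathcal S=\{z:(z,t)\in\mathcal E\text{ for some }t\le1\}$ satisfies $(1-\epsilon)\mathcal K\subset\mathcal S\subset\mathcal K$.*

*Proof.* As $\beta\to0$, we have $P^*/\beta\to\|y\|_{\mathcal K}$. Taking $y=z$ shows that $t\ge\|z\|_{\mathcal K}$ on $\mathcal E$. If $\|y\|_{\mathcal K}<1/(1+\epsilon)$, the formulation has value less than $\beta$, so $\mathcal S$ has a point within $\sqrt{2\beta}$ of $y$ for every $\beta$. Thus the closure of $\mathcal S$ contains $\mathcal K/(1+\epsilon)$. By convexity, $\mathcal S$ contains the relative interior of that set. ∎

**Finite differences.** Our samples have the form $(\sigma t,\xi)$, where $t$ is scalar and $\sigma>0$ is small. We describe them in the coordinates $(t,\xi)$ and call the $t$-direction *vertical*. For a vertical segment $I$ whose endpoints are samples, define the linear functional
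$$\mu_I(z)=\frac{z_{\rm top}-z_{\rm bottom}}{\sigma|I|}.$$

Let $z=\pm g_\theta(X)$ with $\theta\in\Theta$. For each path $p$ starting at the first input, let $\pi_p$ be its weight times this sign. Let $\mathcal R_p$ be the set of $(t,\xi)$ at which all its neurons are active. Write $\operatorname{fr}_I(\mathcal R)$ for the fraction of $I$ lying in $\mathcal R$. Integrating the chain rule gives
$$\mu_I(z)=\sum_p\pi_p\operatorname{fr}_I(\mathcal R_p),\qquad \sum_p|\pi_p|\le\prod_l\|W_l\|_F\le1. \tag{4}$$

A *window* is a vertical segment whose endpoints and midpoint are samples. Its functional is $T=\mu_{\rm upper\ half}-\mu_{\rm lower\ half}$. By (4), $|T|\le1$ on $\mathcal K$. Each $\mathcal R_p$ meets a vertical line in $O(1)$ intervals, and it contributes to $T$ only if the window contains an endpoint of one of them. Hence, for windows on one line with bounded overlap,
$$\sum|T(z)|\le C\qquad(z\in\mathcal K). \tag{5}$$

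Call $\theta$ a *chain network* if $t$ feeds only the first neuron of layer one, and the first neuron of each layer feeds only the first neuron of the next, always with weight $1$. All other weights are unrestricted.

**Lemma 3.** *Fix a bounded set of chain networks and $0<\lambda<1$. For all small $\sigma$, and all $\theta$ in a neighborhood of this set depending on $\sigma$, the vector with entries $\lambda\sigma g_\theta(t,\xi)$ belongs to $\mathcal A$, whatever the samples.*

*Proof.* Put $\sigma=\tau^{L-1}$. Scale the chain neurons by $\sigma$ and the other neurons of layer $l$ by $\tau^l$. On input $(\sigma t,\xi)$, the new network outputs $\sigma g_\theta(t,\xi)$. For a chain network, the chain weights remain $1$ and all others are $O(\tau)$. For small $\tau$, the product of the Frobenius norms is therefore below $1/\lambda$, and this persists in a neighborhood. Now normalize the layers. ∎

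**Factorization.** If a convex set $\mathcal S$ has size $R$, there are positive semidefinite matrices of order $R+1$ with
$$\ell(z)=\operatorname{tr}(P_\ell Q_z) \tag{6}$$
for all $z\in\mathcal S$ and all affine functions $\ell\ge0$ on $\mathcal S$ (Gouveia et al., 2013). Indeed, restricting the matrix inequality to the affine hull and joint range of its solutions makes it strictly feasible, and conic duality then gives (6).

### A.5 Proof of Theorem 3

**Lemma 4.** *Under the hypotheses of Theorem 3, there are a chain network $\theta$ and points $(t_a,\xi_a)$, $a\in[q]$, at which the last preactivation $F$ vanishes, the earlier chain neurons are active, and no other preactivation vanishes. The $q$ gradients $\nabla_\theta F(t_a,\xi_a)$ are linearly independent.*

*Proof.* **Step 1: the neurons outside the chain.** Put $m_l'=m_l-1\ge3$ for $0\le l\le L-2$. We build layers $h_l(\xi)\in\mathbb R^{m_l'}$ from $h_0=\xi$, working in the half-space where the first coordinate of $\xi$ is positive.

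A point is *regular* if no preactivation vanishes there. It is a *simple zero* of a neuron if only that preactivation vanishes there, and it does so with nonzero gradient. We will ensure that $h_l\ne0$ throughout the half-space, and that the following holds.

> (∗) Each neuron $\nu$ of layer $l$ has finitely many designated simple zeros at which the vectors $(h_{l-1},h_\mu)$ have rank at least $m'_{l-1}$, where $h_\mu$ is the output of another neuron $\mu$ of layer $l$.

Call $w$ *good* for $h_{l-1}$ if there are $m'_{l-1}-1$ regular points $p_i$ such that:

- $w^Th_{l-1}$ vanishes at each $p_i$ with nonzero gradient;
- the vectors $h_{l-1}(p_i)$ are independent;
- the Jacobian of $h_{l-1}$ has rank at least three at $p_1$.

Goodness is an open condition, and good vectors exist for $h_0$. Given one, perturb it so that $w^Th_{l-1}\ne0$ at all previously designated points.

Let $s$ be the sum of the entries of $h_{l-1}$, or the first coordinate of $\xi$ when $l=1$. Then $s>0$, and by homogeneity we may assume that $s(p_1)=1$. Put $v=w^Th_{l-1}/\eta$ for a small $\eta>0$. Choose a linear combination $u$ of the entries of $h_{l-1}$ so that $u(p_1)=0$ and $u,v,s$ have independent gradients at $p_1$. With $\Lambda=(m_l')^2$, give layer $l$ the preactivations
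$$\Lambda s+v,\qquad \Lambda s-v,\qquad v+2ju-j^2s\quad(j\in[m'_l-2]).$$
One of the first two is always positive, so $h_l\neq0$.

In the plane $s=1$, their zero sets are distinct lines. Each crosses another, and all crossings have $u\ne0$. Multiply $u$ by a large constant for which no ratio $u(p_i)/s(p_i)$ is the abscissa of a crossing. Then take $\eta$ small. Any prescribed bounded part of this plane now lifts affinely into the linear region around $p_1$. Earlier designated zeros remain simple, because $v$ dominates there.

Each new neuron $\nu$ has a simple zero near each $p_i$, and $h_{l-1}$ has rank $m'_{l-1}-1$ on these zeros. Take three more simple zeros on the lifted line of $\nu$, with a crossing by some $\mu$ between the outer two. On these three points $h_{l-1}$ is affine and $h_\mu$ is not. The span of the vectors $(h_{l-1},h_\mu)$ therefore contains $(0,1)$, which proves (∗).

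To continue the induction, consider
$$\tfrac12(\Lambda s+v)_+-\tfrac12(\Lambda s-v)_++\sum_j(2j^2-1)(v+2ju-j^2s)_+ .$$
In the plane $s=1$, it vanishes with positive $v$-derivative at the regular points $(u,v)=(0,0)$ and $(j,\frac12-j^2)$. At the first point only the first two neurons are active. At each other point, exactly one further neuron is active, the one indexed by $j$. So the $m'_l-1$ feature vectors are independent, and the Jacobian has rank three at $(1,-\frac12)$. The coefficients form a good vector for $h_l$.

**Step 2: the chain.** Let the first chain neuron compute $(t)_+$, and let the chain neuron of layer $l+1$ subtract $c_l^Th_l$, with $c_l>0$. Put $\Gamma=\sum_{l\ge1}c_l^Th_l$. On the graph $t=\Gamma(\xi)$ we have $F=0$, and the chain neuron of layer $l\le L-2$ outputs $\sum_{l'\ge l}c_{l'}^Th_{l'}>0$.

Choose $c$ generic. At the designated zeros of a neuron $\nu$, the derivative $\gamma_\nu$ of $\Gamma$ with respect to the output of $\nu$ is then nonzero, since it contains the term $c_\nu$. The inputs of $\nu$ are $h_{l-1}$ and the preceding chain value, which is $t$ when $l=1$. They have rank at least $m'_{l-1}$ on these zeros. Indeed, their minors are polynomials in $c$, and the choice $c=e_\mu$ gives (∗). Select $m'_{l-1}$ inputs of $\nu$ that are independent on these zeros.

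**Step 3: independence.** On the regular part of the graph, the partial derivatives of $F$ with respect to the weights include:

- the coordinates of $\xi$ and the outputs $h_\nu$, from weights entering the chain;
- the functions $-\gamma_\nu\,\mathbf 1[\nu\text{ active}]\,\varphi$, for each selected input $\varphi$ of each $\nu$.

Every neuron accounts for its in-degree minus one, so there are $q$ functions. Suppose that a linear combination of them vanishes.

If it uses the second kind, take a neuron $\nu$ in the earliest layer that occurs. Near a designated zero of $\nu$, every term not belonging to $\nu$ is continuous. The jump of the combination is $\pm\gamma_\nu$ times a nontrivial combination of the selected inputs. This is nonzero at some designated zero, a contradiction.

So only the first kind occurs. If some $h_\nu$ occurs, take one in the latest layer. It has a kink at its simple zeros, where all other terms are linear, which is again impossible. Finally, the coordinates of $\xi$ are independent. Hence the $q$ functions are independent, and they remain so on some $q$ regular points. ∎

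We now prove the theorem. Put $\epsilon=1/(6q)$. For $\theta'$ near $\theta$ and $t$ near $t_a$,
$$g_{\theta'}(t,\xi_a)=\lambda_a(\theta')\,(t-t_a(\theta'))_+,\qquad \lambda_a(\theta)=1.$$
By Lemma 4, the map $\theta'\mapsto(t_a(\theta'))_a$ is a submersion at $\theta$. Fix $\lambda=1-\epsilon/2$ and take $\sigma$ from Lemma 3. Shrink the neighborhood in that lemma until $\lambda\lambda_a\ge1-\epsilon$ on it. Its image contains a product of short intervals on which the displayed formula holds.

Place $M+2$ equally spaced samples in each interval, giving windows $T_{a,i}$ with $i\in[M]$. Add samples to reach size $n$ and rank $r$, with $M=\Omega(n)$. For every $(i_1,\dots,i_q)\in[M]^q$, some element of $\mathcal A$ has $T_{a,i_a}\ge1-\epsilon$ for all $a$.

For a formulation with $P'$ groups, the set $\mathcal S$ of Lemma 2 is the convex hull of $P'$ subsets of $\mathcal K$, each spanning at most $s$ dimensions. Choose in each an $\epsilon$-net for $\|\cdot\|_{\mathcal K}$ with at most $(3/\epsilon)^s$ points.

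The functional $\frac1q\sum_aT_{a,i_a}$ reaches $1-2\epsilon$ on $\mathcal S$, and therefore $1-3\epsilon$ at some net point. Since every $T\le1$, all $T_{a,i_a}$ are at least $\frac12$ there. By (5), one net point serves at most $(2C)^q$ tuples. Therefore
$$P'(18q)^s(2C)^q\ge M^q.\qquad∎$$

### A.6 Proof of Theorem 4

We use three published results.

1. For an absolute constant $c_1>0$, ReLU networks with biases, width $w\ge8$ and $\ell\ge2$ hidden layers compute every continuous piecewise linear function on $[0,1]$ with at most $c_1\ell w^2$ breakpoints (Daubechies et al., 2022, Theorem 3.1).
2. For each $D$ there is $c_2>0$ such that, with probability tending to one, $Dk$ random three-variable XOR equations on $k$ bits have a satisfying pseudo-expectation of degree $c_2k$ (Grigoriev, 2001; Schoenebeck, 2008). This is a normalized linear functional that is nonnegative on squares of polynomials of degree at most $c_2k/2$ and gives value one to the indicator of each equation.
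3. Suppose that $f:\{0,1\}^{k'}\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $e/2$. Index the matrix $f(x_S)$ by $x\in\{0,1\}^M$ and $k'$-subsets $S\subset[M]$. For $M\ge2k'$, any factorization of it as in (6) has order at least $c_f(M/\log M)^{(e-2)/4}$ (Lee et al., 2015, Theorem 1.8).

Let $N\le Lm^2$ be the number of hidden weights. By the first result, we can fix $k=\Theta(Lm^2)$ so that $L-2$ hidden layers of width $\lfloor(m-2)/3\rfloor$ interpolate arbitrary values at the points $a/k$, $a\in[k]$. Then $3N\le C_0k$ for an absolute constant $C_0$.

**A system that short lists cannot satisfy.** Choose an absolute constant $b$ with $(20C_0)^32^{-b}\le\frac1{10}$, and put $D=8\cdot2^b$. Draw $Dk$ independent equations on $k$ variables in $\{0,1\}^b$. Each prescribes a uniformly random value for the XOR of three random distinct variables.

Suppose that each variable is given a list of values, with total list size at most $C_0k$. At most $k/20$ lists are longer than $20C_0$. A random equation can therefore be satisfied from the lists with probability at most $\frac3{20}+\frac1{10}=\frac14$. By Hoeffding's inequality, the probability that more than half can be satisfied is at most $e^{-Dk/8}$. There are at most $2^{2^bk}$ choices of lists. For large $k$, which $m\geq m^*$ guarantees, we can thus fix a system with two properties:

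- No such lists satisfy more than half of the equations.
- Each of the $b$ coordinate systems has a pseudo-expectation as in the second result.

Let $\operatorname{val}:\{0,1\}^{bk}\to[0,1]$ be the fraction of equations satisfied. The tensor product of the $b$ pseudo-expectations gives $\operatorname{val}$ the value one and is nonnegative on squares of polynomials of degree at most $c_2k/2$.

**The data.** Choose algebraically independent positive reals $\alpha_{a,J}$ for $a\in[k]$ and $J\in[M]^b$. Give an equation on variables $a,a',a''$ the vertical line over $\xi=(a/k,a'/k,a''/k,1,0,\dots,0)$. On it, place short disjoint windows in $t>0$, centered at all the heights
$$\alpha_{a,J}+\alpha_{a',J'}+\alpha_{a'',J''}.$$
Add the standard basis of $\mathbb R^r$, and write $z_*$ for the prediction at $e_1$. This uses $O(M^{3b})$ samples. Duplicating samples gives every large $n$, with $M=\Omega(n^{1/(3b)})$.

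Say that a path *hits* a window if the window contains an endpoint of the intersection of $\mathcal R_p$ with its line. Fix $N+1$ of the lines, allowing repetitions. As the weights vary over $\mathbb R^N$, the tuples of endpoints on these lines form a semialgebraic set over $\mathbb Q$. Its dimension is at most $N$, because each network gives finitely many tuples. It therefore lies in the zero set of a nonzero rational polynomial. This zero set is closed and contains no algebraically independent tuple.

Consequently, once the windows are short enough, no path hits $N+1$ windows whose centers are linearly independent forms in the $\alpha$'s. This choice does not depend on $\sigma$. Taking a basis of the centers hit by one path, we see that together they involve at most $3N$ of the $\alpha$'s.

**Valid inequalities.** For $x\in\{0,1\}^M$, call a window of an equation *satisfying* if $(x_J,x_{J'},x_{J''})$ satisfies that equation. Let $\Phi_x$ be the sum of $T$ over all equations and their satisfying windows, divided by $Dk$. We claim that
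$$\Phi_x(z)\le\tfrac12+C(1-z_*)\qquad(z\in\mathcal K). \tag{7}$$

It suffices to take $z=\pm g_\theta(X)$. Put $\delta=1-z_*$. Since $z_*$ is a sum of some of the $\pi_p$, (4) shows that the negative path weights have total magnitude at most $\delta$. As in (5), the paths with $\pi_p\le\delta$ contribute $O(\delta)$ to $\Phi_x$.

Now let $\pi_p>\delta$. We show by induction along $p$ that it is active on a single interval of each vertical line. Suppose that its first $l-1$ neurons are active on an interval. On that interval, multiply the slope of the $l$th preactivation by the signed weight of the rest of $p$. The result is a sum of distinct path weights that includes $\pi_p$, so it is at least $\pi_p-\delta>0$. The preactivation is thus monotone there, and its positive set is again an interval.

Hence $p$ contributes positively to at most one window per line, by at most $\pi_p$, and it hits that window. List for variable $a$ the values $x_J$ for which $\alpha_{a,J}$ occurs in a window hit by $p$. These lists have total size at most $3N\le C_0k$. So $p$ hits a satisfying window for at most half of the equations and contributes at most $\pi_p/2$. Summing over paths proves (7).

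**The slack matrix.** Split a $bk$-subset $S\subset[M]$, in increasing order, into blocks $J_1,\dots,J_k$ of size $b$. Choose $\psi$ with $\psi(a/k)=\alpha_{a,J_a}$. Use the chain, one neuron per layer to carry the constant coordinate, and three copies of the network for $\psi$. This chain network has width at most $m$, and on our windows it computes
$$\big(t-\psi(\xi_1)-\psi(\xi_2)-\psi(\xi_3)\big)_+ .$$

Put $\lambda=(1-\epsilon)^2$. For small $\sigma$, Lemmas 2 and 3 give points $z^S\in\mathcal S$ with $z^S_*=\lambda$ and $\Phi_x(z^S)=\lambda\operatorname{val}(x_S)$. The slack of (7) at $z^S$ is $f(x_S)$, where
$$f=\tfrac12+C(1-\lambda)-\lambda\operatorname{val}.$$
For a small constant $\epsilon$, the pseudo-expectation of $f$ is negative. If the formulation has size $R$, then $\mathcal S$ has size $R+1$. By (6) and the third result,
$$R+2\ge c_f(M/\log M)^{(c_2k-2)/4}.$$
Since $b$ and $c_2$ are absolute and $q\le N\le C_0k$, the theorem follows. ∎

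### A.7 Proof of Theorem 5

Trailing layers of width one do not change $\mathcal A$, so assume that $L=4$. Let $\phi(u)\in\mathbb R^{27}$ list the nonconstant monomials of degree at most six in $u\in\mathbb R^2$. For every $\rho>0$, the set
$$\mathcal M=\operatorname{conv}\phi([-\rho,\rho]^2)$$
has no semidefinite representation of any size (Scheiderer, 2018, Section 4). We will obtain $\mathcal M$ as a limit of projected slices of $\mathcal K$.

**Step 1: a family of networks.** Each of the 25 nonlinear monomials is a product $v_c=v_av_b$ of two monomials of lower degree. Index these relations by $j=4,\dots,28$, so that $a,b,c$ depend on $j$. Use the coordinates $t\in\mathbb R$, $\xi\in\mathbb R^{28}$, $\zeta\in\mathbb R^{27}$ and $\zeta_0\in\mathbb R$. Define
$$A_v^+=t+(\xi_2)_+-(\xi_1)_++(\xi_3+v^T\zeta)_++\sum_{j\ge4}(\xi_j+v_a\zeta_0)_+,$$
$$A_v^-=t-(\xi_2)_++(\xi_1)_++(\xi_3+v^T\zeta)_++\sum_{j\ge4}(1+v_b)(\xi_j+v_a\zeta_0)_+ .$$
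For $t>0$, a chain network of widths $(29,2,1)$ computes
$$\big((A_v^+)_+-(A_v^+-A_v^-)_+\big)_+=\big(\min\{A_v^+,A_v^-\}\big)_+ .$$
Its vertical derivative is the indicator of $\mathcal G_v=\{t>0,\ A_v^+>0,\ A_v^->0\}$.

In an arbitrary network of these widths, every path of nonzero weight has a region of the form
$$\mathcal R=\{w_0>0,\ A>0,\ B>0\},\qquad A,B\in\operatorname{span}\{w_0,(w_1)_+,\dots,(w_{28})_+\}, \tag{8}$$
with linear forms $w_j$ of unit norm. To see this, let $z_1,z_2$ be the second-layer preactivations, with outgoing weights $c_1,c_2$, and suppose that the path uses $z_1$. If $c_1c_2<0$, its last two neurons are active exactly when $z_1>0$ and $c_1z_1+c_2z_2>0$. Otherwise they are both active either exactly when $z_1>0$, or never.

**Step 2: forcing the shape of a region.** For $S\subset\{3,\dots,28\}$, let $O_S$ be the open set on which $t,\xi_1,\xi_2$ and the $\xi_j$ with $j\in S$ are positive and the other $\xi_j$ are negative. There, $\mathcal G_0$ has two facets, given by
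$$\alpha_S^\pm=t\pm(\xi_2-\xi_1)+\sum_{j\in S}\xi_j .$$
Fix finitely many closed balls $U$. Each is centered on one such facet, with form $\alpha_U$, and lies in the part of $O_S$ where the other form is positive.

Call a rational vertical segment *positive* if it lies in $\mathcal G_0$, and *negative* if it lies in $\{t>0,\ \min(A_0^+,A_0^-)<0\}$. A region *passes* a positive segment if it meets it, and a negative segment if it does not contain it.

*Claim.* There are finitely many such segments for which every region (8) that passes them has the following properties, where $E=\operatorname{span}\{w_0,\dots,w_{28}\}$.

- (a) For every form in $E$, the $(\zeta,\zeta_0)$-part has norm at most that of the $(t,\xi)$-part.
- (b) On each $U$, we have $\mathcal R=\{\ell_U>0\}$, where $\ell_U\in E$ has $t$-coefficient one and $\|\ell_U-\alpha_U\|\le1$.

Suppose not. Enumerate all the segments, and choose counterexamples $\mathcal R^i$ passing the first $i$. Along a subsequence, $w_j\to\bar w_j$ for every $j$.

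Fix $j\ne1$ and $H\subset[28]\setminus\{1,j\}$. Consider the subspace
$$V_{j,H}=\Big\{\xi_j=0,\ t=\xi_1-\sum_{k\in H}\xi_k\Big\}.$$
Take a point $p$ in its relatively open subset where $t,\xi_1$ and the $\xi_k$ with $k\in H$ are positive, and the remaining $\xi_k$, $k\ne j$, are negative. Near $p$, the set $\mathcal G_0$ is a union of two distinct half-spaces through $p$. Thus, for every small ball $U'$ about $p$, the point $p$ is interior to $\operatorname{conv}(\mathcal G_0\cap U')$.

If none of $\bar w_1,\dots,\bar w_{28}$ vanished at $p$, then $\mathcal R^i\cap U'$ would eventually be convex. Passing the positive segments would force it to contain a fixed neighborhood of $p$, and hence a fixed negative segment. This is impossible.

So each $V_{j,H}$ lies in the kernel of one of these 28 forms. There are $2^{26}$ choices of $H$, and any two of the subspaces span $\{\xi_j=0\}$. One of the forms is therefore $\pm\xi_j$. Exchanging $\xi_1$ and $\xi_2$ handles $j=1$. After relabeling, $\bar w_j=\pm\xi_j$ for all $j\ge1$.

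The set $\mathcal G_0$ contains $\{t>0,\ (\xi_1)_+=(\xi_2)_+\}$, whose convex hull is $\{t>0\}$. Since $\bar w_0\ge0$ on $\mathcal G_0$, we get $\bar w_0=t$. Thus (a) holds eventually.

On any compact subset of $O_S$, eventually $w_0>0$ and $A,B$ agree with nonzero forms in $E$. Normalize these two forms and pass to limits. Both limits are nonnegative on $\mathcal G_0\cap O_S$. The negative segments force one of them to vanish at each point of the two facets. Hence they are positive multiples of $\alpha_S^+$ and $\alpha_S^-$, in some order. Thus (b) also holds eventually. This contradiction proves the claim.

**Step 3: forcing the multiplications.** For each $j\ge4$, consider six affine families of linear forms, parametrized by $v\in\mathbb R^{27}$:
$$\begin{array}{ll}
1.\ \ \alpha_\emptyset^+, & 4.\ \ \alpha_{\{j\}}^++v_a\zeta_0,\\
2.\ \ \alpha_\emptyset^-, & 5.\ \ \alpha_{\{3,j\}}^++v^T\zeta+v_a\zeta_0,\\
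3.\ \ \alpha_{\{3\}}^++v^T\zeta,\quad & 6.\ \ \alpha_{\{3,j\}}^-+v^T\zeta+v_b\xi_j+(v_a+v_c)\zeta_0 .
\end{array}$$
The first three are shared by all $j$. The common kernel $Z$ of each family meets the corresponding open facet of $\mathcal G_0$: take $\zeta=0$ and $\zeta_0=0$, except that $\zeta_b=-\xi_j$ in the sixth family. Center one ball $U$ at such a point for each family, and apply the claim.

Choose $\rho<1$ small. For $u\in[-\rho,\rho]^2$ and $v=\phi(u)$, the region $\mathcal G_v$ then contains all the chosen positive segments and avoids the negative ones. On each ball it is the positive side of the listed form.

Add the following vertical segments inside the balls, for a small fixed $h>0$.

- For each family, choose a basis of $Z$ in the interior of its ball. Put a positive segment of length $h$ directly above each basis point, and a negative one directly below.
- Let $p$ be the center of the third ball. For $i\in[27]$, let $J_i$ be the segment of length $2h$ centered at $p+he_{\zeta_i}$.
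- For the two indices $i$ of degree one, declare the part of $J_i$ at least $h\rho$ above its center positive, and the part at least $h\rho$ below it negative.

The samples are the endpoints of all these segments, so $n$ is fixed. Let $W$ exceed the number of negative segments by one, and define the affine maps
$$\Delta(\mu)=W\sum_{I\text{ positive}}(1-\mu_I)+\sum_{I\text{ negative}}\mu_I,\qquad \Psi(\mu)=(2\mu_{J_i}-1)_{i\in[27]}.$$
At $\mu=\operatorname{fr}(\mathcal G_{\phi(u)})$, we have $\Delta=0$ and $\Psi=\phi(u)$. We show that, with $C$ independent of $\sigma$,
$$\operatorname{dist}\big(\Psi(\mu(z)),\mathcal M\big)\le C\,\Delta(\mu(z))\qquad(z\in\mathcal K). \tag{9}$$

By (4) and convexity, it suffices to treat $\mu=\pm\operatorname{fr}(\mathcal R)$ with $\mathcal R$ as in (8). The inequality is immediate when $\Delta\ge1$, and this covers the minus sign. If $\Delta<1$, then $\mathcal R$ passes all the segments, so (a) and (b) hold.

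Write $\approx$ for equality up to $O(\Delta)$. The two segments at a basis point $p'$ give $|\ell_U(p')|\le h\Delta$. The forms that vanish on $Z$ and have $t$-coefficient one are exactly the members of the family. Hence the six forms $\ell_1,\dots,\ell_6$ are within $O(\Delta)$ of their families, with bounded parameters $v^3,v^4,v^5,v^6$ for the last four. Both
$$\ell_5-\ell_4-\ell_3+\ell_1\qquad\text{and}\qquad \ell_6-\ell_2-(\ell_3-\ell_1)-(1+v_b^6)(\ell_4-\ell_1)$$
lie in $E$ and have $(t,\xi)$-part $\approx0$. By (a), their other coefficients are also $\approx0$. This gives
$$v^5\approx v^3\approx v^6,\qquad v_a^4\approx v_a^3,\qquad v_c^3\approx v_a^3v_b^3 .$$

By induction on the degree, $v^3\approx\phi(u)$, where $u$ consists of its degree-one entries. The last group of segments gives $\|u\|_\infty\le\rho+O(\Delta)$. Finally, $\ell_3(p)\approx0$, and the $\zeta$-coefficients of $\ell_3$ lie in $[-1,1]$ by (b). Thus $\Psi\approx v^3$, which proves (9).

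**Step 4: passing to the limit.** Suppose that for every $\sigma$ the data have an exact formulation of size at most $R$. Let $\lambda\uparrow1$. By Lemmas 2 and 3, for small enough $\sigma$ the set $\mathcal S$ contains a point with $\mu=\lambda\operatorname{fr}(\mathcal G_{\phi(u)})$ for every $u\in[-\rho,\rho]^2$. For a suitable constant $C'$, this and (9) show that
$$\mathcal M_\lambda=\{\Psi(\mu(z)):z\in\mathcal S,\ \Delta(\mu(z))\le C'(1-\lambda)\}$$
converges to $\mathcal M$ in Hausdorff distance. Each $\mathcal M_\lambda$ has size at most $R+2$.

Take a factorization (6) for $\mathcal M_\lambda$ of least order. We rescale it, in the spirit of Briët et al. (2015). By minimality, neither family of matrices has a common kernel. The $Q_z$ are therefore bounded, and their closed convex hull contains a positive definite matrix. After a congruence, the determinant on this hull is maximized at $I$. First-order optimality gives $\operatorname{tr}Q_z\le R+3$. Since $I$ lies in the hull, also $\operatorname{tr}P_\ell\le\sup_{\mathcal M_\lambda}\ell$.

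Every $v\in\mathcal M$ is a limit of points of $\mathcal M_\lambda$. Every affine $\ell\ge0$ on $\mathcal M$ becomes nonnegative on $\mathcal M_\lambda$ after adding a constant that tends to zero. Pad the corresponding bounded factors to order $R+3$, and take limits along one ultrafilter. We obtain $\ell(v)=\operatorname{tr}(P_\ell Q_v)$ for all such $\ell$ and $v$. Consequently,
$$\mathcal M=\{v:\exists Q\succeq0\text{ with }\ell(v)=\operatorname{tr}(P_\ell Q)\text{ for all affine }\ell\ge0\text{ on }\mathcal M\}.$$
The equations define an affine subspace, so this is a semidefinite representation of $\mathcal M$. That contradicts Scheiderer's theorem. ∎
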